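\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{On the Distance between the Krylov Subspace of MR-II and the Dominant
Eigenspace for Symmetric Discrete Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For symmetric severely ill-posed problems, Huang and Jia bounded from above the
distance between the $k$-dimensional Krylov subspace of MR-II and the
$k$-dimensional dominant eigenspace, and they asked for a sharp estimate. Assuming
that the singular values are simple and that the right-hand side has a component
along every eigenvector, we prove the following results:
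(i) for every such spectrum, definite or not, an explicit quantity $\eta_k$ satisfies
$\eta_k\le\|\tan\Theta\|\le2\cos\frac{\pi}{2k+2}\,\eta_k$, and both constants are
optimal for every $k$ and every order $n>2k$;
(ii) if consecutive singular values have ratios at most $q<1$, then under the Picard
model with Gaussian white noise the tangent of each canonical angle is determined up
to a factor that depends only on $q$ and the failure probability;
(iii) conversely, under this model $\|\tan\Theta\|$ can stay bounded for all $k$ only if
the singular values decay exponentially;
(iv) under the same model, for definite matrices with singular values
$\zeta j^{-\alpha}$, $\alpha>1/2$, $\|\tan\Theta\|$ grows exponentially in $k$ at a rate
that we determine exactly. For $n\ge k^{1+1/\alpha}$ we also find the smallest rate over all
signs of the eigenvalues, and it is positive.
\end{abstract}

\section{Introduction}

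We study the discrete linear ill-posed problem
\begin{equation}\label{eq1}
Ax=b,\qquad A=A^T\in\mathbb{R}^{n\times n},\quad b=\hat b+e\in\mathbb{R}^n,
\end{equation}
in which $\hat b$ is the exact right-hand side and $e$ is noise. Write
$A=V\Lambda V^T$ with $V=(v_1,\ldots,v_n)$ orthogonal and
$\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_n)$. Our standing assumptions are that the
singular values $\sigma_j=|\lambda_j|$ satisfy $\sigma_1>\cdots>\sigma_n>0$ and that
$v_j^Tb\ne0$ for all $j$. The main theorem needs nothing else. Some of the later results use
the usual model of the discrete Picard condition \cite{hansen98} with white noise,
\begin{equation}\label{model}
|v_j^T\hat b|=\sigma_j^{1+\beta},\quad\beta>0,\qquad e\sim N(0,\delta^2I),\quad\delta\ge0,
\end{equation}
under which $v_j^Tb\neq0$ almost surely. The problem is called severely ill-posed if the
$\sigma_j$ decay exponentially. If $\sigma_j=\zeta j^{-\alpha}$, it is called moderately
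ill-posed for $\alpha>1$ and mildly ill-posed for $1/2<\alpha\le1$.

The method MR-II \cite{hanke95} takes its $k$th iterate from
$\mathcal V_k^s=\mathcal K_k(A,Ab)$, while the truncated SVD works with
$\mathcal V_k=span\{v_1,\ldots,v_k\}$. To compare the two, Huang and Jia
\cite[Theorem 5.1]{hj} showed that
\begin{equation}\label{sin}
\|\sin\Theta(\mathcal V_k,\mathcal V_k^s)\|=\frac{\|\Delta_k\|}{\sqrt{1+\|\Delta_k\|^2}}
\end{equation}
for a matrix $\Delta_k$ that we recall in Section~\ref{sec2}. For singular values that decay
geometrically with ratio $q$, they obtained
\begin{equation}\label{hjbound}
\|\Delta_k\|_F\le\frac{\sigma_{k+1}}{\sigma_k}\,
\frac{\max_{i>k}|v_i^Tb|}{\min_{j\le k}|v_j^Tb|}\,\sqrt{k(n-k)}\,\bigl(1+\OO(q)\bigr),
\end{equation}
and they left a sharp estimate of $\|\Delta_k\|$ as an open problem.

The closest later work concerns the subspace $\mathcal K_k(A^TA,A^Tb)$ of LSQR, for which
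the relevant eigenvalues are all positive. Jia \cite[Theorems 4.2 and 4.4]{jia1} removed
the factor $\sqrt{k(n-k)}$ from the analogue of \eqref{hjbound}. For
$\sigma_j=\zeta j^{-\alpha}$ he bounded $\|\Delta_k\|$ in terms of the values of Lagrange
polynomials at zero, and in \cite{jia2} he applied these results to low rank approximations
and Ritz values. These estimates are upper bounds for the largest angle. They retain the
quotient of a maximum and a minimum in \eqref{hjbound}, which is unbounded under white
noise as $k$ or $n$ grows. For Gaussian starting vectors and blocks, upper bounds in terms of
relative eigenvalue gaps are used in \cite{mmm,cluster}.

In this paper, we first determine $\|\Delta_k\|$ within a factor smaller than two, with no
assumption on the decay, the signs or the sizes of the gaps of the eigenvalues, and we show that
the constants are optimal for $n>2k$. The proof turns $\Delta_k$ into a positive Cauchy-like
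matrix, that is, a discrete two-weight Stieltjes transform. It is known that the norm of such
a transform is comparable to a quantity of Muckenhoupt type; see Andersen \cite{andersen} and
Hyt\"onen \cite[Section 3.2]{hytonen}. The quantity we use is the Poisson $A_2$
characteristic, which is a known lower bound \cite{ntv}. To our knowledge, the optimal upper
constant and the application to Krylov subspaces are new. We then give two-sided estimates
for all the canonical angles when $\sigma_{j+1}\le q\sigma_j$, which under \eqref{model} are
uniform in $k$, $n$ and the noise level. Finally, under \eqref{model}, we prove that exponential
decay is necessary for $\|\Delta_k\|$ to stay bounded, and we find how fast
$\|\Delta_k\|$ grows when $\sigma_j=\zeta j^{-\alpha}$. All the results concern subspaces in exact
arithmetic. We make no claim about the error of the best MR-II iterate.

Section~\ref{sec2} describes the canonical angles and the effect of noise on them.
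Section~\ref{sec3} contains the main theorem. Section~\ref{sec4} treats severely ill-posed
problems, and Section~\ref{sec5} moderately and mildly ill-posed ones.
Section~\ref{sec6} gives two examples, and Section~\ref{sec7} concludes.

We write $\mathcal K_k(C,w)=span\{w,Cw,\ldots,C^{k-1}w\}$. The 2-norm and the Frobenius norm
are $\|\cdot\|$ and $\|\cdot\|_F$. The sum of the 2-norms of the columns of $B$ is $\|B\|_c$,
so that $\|B\|\le\|B\|_F\le\|B\|_c$, and $|B|$ is the entrywise absolute value.

\section{MR-II and the canonical angles}\label{sec2}

MR-II minimizes $\|b-Ax\|$ over $\mathcal V_k^s$. It uses the Lanczos relation
$AQ_k=Q_{k+1}T_k$, where the columns of $Q_k$ are an orthonormal basis of $\mathcal V_k^s$.
Let $1\le k<n$ and put $d_j=\lambda_jv_j^Tb$. Then $V^T\mathcal V_k^s$ consists of the
vectors $w$ with entries $w_i=d_ip(\lambda_i)$, where $p$ is a polynomial of degree less
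than $k$. Let $S$ be any set of $k$ indices. By Lagrange interpolation, the entries $w_j$,
$j\in S$, can be chosen freely, and the others are
\begin{equation}\label{lagr}
w_i=\sum_{j\in S}\Delta^S_{ij}w_j,\qquad
\Delta^S_{ij}=\frac{d_i}{d_j}L_j^S(\lambda_i),\qquad
L_j^S(\lambda)=\prod_{l\in S,\,l\ne j}\frac{\lambda-\lambda_l}{\lambda_j-\lambda_l}.
\end{equation}
For $S=\{1,\ldots,k\}$ we write $\Delta_k$ and $L_j$. This is the matrix in \eqref{sin}; its
rows are indexed by $i=k+1,\ldots,n$. Since $V^T\mathcal V_k^s$ is the range of
$\binom{I}{\Delta_k}$, the cosines of the canonical angles
$\theta_1\ge\cdots\ge\theta_k$ between $\mathcal V_k$ and $\mathcal V_k^s$ are the eigenvalues
of $(I+\Delta_k^T\Delta_k)^{-1/2}$. Thus $\tan\theta_m$ is the $m$th largest singular value of
$\Delta_k$ for $m\le\min\{k,n-k\}$, and any further angles vanish. In particular,
$\|\tan\Theta(\mathcal V_k,\mathcal V_k^s)\|=\|\Delta_k\|$.

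Under \eqref{model}, define
$$
\bar b_j=(\sigma_j^{2+2\beta}+\delta^2)^{1/2},\qquad \xi_j=v_j^Tb/\bar b_j .
$$
The $\xi_j$ are independent Gaussian variables with $\EE\xi_j^2=1$, and they equal $\pm1$ if
$\delta=0$. A bar over any other quantity means that it is formed from the deterministic
right-hand side $\sum_j\bar b_jv_j$. We have $\Delta^S_{ij}=\xi_i\bar\Delta^S_{ij}/\xi_j$ and
\begin{equation}\label{bbar}
(\sigma_i/\sigma_j)^{1+\beta}\le\bar b_i/\bar b_j\le1\qquad\mbox{for } i>j.
\end{equation}
The next lemma carries deterministic estimates over to noisy data.

\begin{lem}\label{noise}
Assume \eqref{model}. Let $B\ne0$ be a deterministic matrix whose rows and columns are indexed by
disjoint subsets of $\{1,\ldots,n\}$, and let $B^\xi=(\xi_iB_{ij}/\xi_j)$. Then for $t>0$,
$$
\PP\bigl(\|B^\xi\|>t\|B\|_c\bigr)\le4/t,\qquad \PP\bigl(\|B^\xi\|<\|B\|/t\bigr)\le6/t .
$$
\end{lem}

{\em Proof}.
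We first show that
\begin{equation}\label{ball}
\PP(|\xi_j|\le u)\le2u\qquad\mbox{for }u>0.
\end{equation}
Let $\xi_j\sim N(\mu,s^2)$, where $\mu^2+s^2=1$. The cases $u\ge1/2$ and $s=0$ are clear, so
it suffices to bound the density by one on $[-1/2,1/2]$. If $s\ge0.4$, the density is at most
$1/(s\sqrt{2\pi})<1$. If $s<0.4$, then $|\mu|>0.9$, and the density at $x\in[-1/2,1/2]$ is at
most $1/(|x-\mu|\sqrt{2\pi\ee})<1$.

By \eqref{ball}, $\EE\min\{1,a^2/\xi_j^2\}\le\int_0^12au^{-1/2}du=4a$ for $a\geq0$. The variable
$N_j=(\sum_i\xi_i^2B_{ij}^2)^{1/2}$ is independent of $\xi_j$, and
$\sum_j\EE N_j\le\|B\|_c$. Hence
$$
\PP(\|B^\xi\|_F>T)\le\sum_j\EE\min\Bigl\{1,\frac{N_j^2}{T^2\xi_j^2}\Bigr\}\le\frac{4\|B\|_c}{T},
$$
which gives the first inequality.

Next, let $Bz=\|B\|y$ with unit vectors $y,z$, and put $Y=(\sum_iy_i^2\xi_i^2)^{1/2}$ and
$Z=(\sum_jz_j^2\xi_j^2)^{1/2}$. Applying $B^\xi$ to the vector $(\xi_jz_j)$ shows that
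$\|B^\xi\|\ge\|B\|Y/Z$. If $Y<u$, the sum of the $y_i^2$ over the indices with
$\xi_i^2\le2u^2$ exceeds $1/2$. By Markov's inequality and \eqref{ball}, this has probability at
most $4\sqrt2\,u$. Since $Z$ is independent of $Y$ and $\EE Z\le1$, we obtain
$\PP(Y<Z/t)\le4\sqrt2/t<6/t$. \qed

\section{A two-sided estimate for a general spectrum}\label{sec3}

We need a one-sided variant of the inequality of Haagerup and de la Harpe \cite{hh}, who
bounded the numerical radius of a nilpotent contraction.

\begin{lem}\label{range}
Let $W\in\mathbb R^{k\times k}$ satisfy $\|W\|\le1$ and have only real nonnegative
eigenvalues. Then $w^TWw\ge-\cos\frac{\pi}{k+1}$ for every unit vector $w\in\mathbb R^k$.
\end{lem}

{\em Proof}.
After an orthogonal similarity, $W$ is lower triangular with a nonnegative diagonal. After a
further similarity with a signature matrix, $w\ge0$. Put $u_l=\max\{0,-(Ww)_l\}$ and
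$w^{[j]}=(w_1,\ldots,w_{j-1},0,\ldots,0)^T$. The first $j-1$ entries of $Ww^{[j]}$ equal those of
$Ww$, and the $j$th is at most $(Ww)_j$. Therefore
\begin{equation}\label{partial}
\sum_{l\le j}u_l^2\le\|Ww^{[j]}\|^2\le\sum_{l<j}w_l^2,\qquad j=1,\ldots,k.
\end{equation}
In particular $u_1=0$, which settles the case $k=1$. For $k\ge2$, let $\phi=\pi/(k+1)$ and
$$
c_l=\frac{\sin l\phi}{\sin(l-1)\phi}=\cos\phi+\sin\phi\,\cot(l-1)\phi,\qquad l=2,\ldots,k+1.
$$
Then $2\cos\phi=c_2>\cdots>c_{k+1}=0$, and $c_{l+1}+1/c_l=2\cos\phi$ for $2\le l\le k$.
Multiplying \eqref{partial} by $c_j-c_{j+1}$ and summing over $j=2,\ldots,k$ gives
$\sum_{l=2}^kc_lu_l^2\le\sum_{l=1}^kc_{l+1}w_l^2$. Consequently,
$$
-2w^TWw\le2\sum_{l=2}^ku_lw_l\le\sum_{l=2}^k\Bigl(c_lu_l^2+\frac{w_l^2}{c_l}\Bigr)\le2\cos\phi,
$$
as claimed. \qed

\medskip
Let $\omega(\lambda)=\prod_{l\le k}(\lambda-\lambda_l)$, and define
$$
f_i=d_i\,\omega(\lambda_i)\quad(i>k),\qquad g_j=\frac1{d_j\,\omega'(\lambda_j)}\quad(j\le k).
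$$
Our main result is the following.

\begin{thm}\label{main}
Let $\sigma_1>\cdots>\sigma_n>0$, let all $v_j^Tb$ be nonzero, and let $1\le k<n$. Take any
$s\in(\sigma_{k+1},\sigma_k)$ and set
\begin{equation}\label{eta}
\eta_k=\max_{z\in\mathbb C,\ |z|=s}\ |{\rm Im}\,z|
\Biggl(\sum_{i>k}\frac{f_i^2}{|\lambda_i-z|^2}\Biggr)^{1/2}
\Biggl(\sum_{j\le k}\frac{g_j^2}{|\lambda_j-z|^2}\Biggr)^{1/2}.
\end{equation}
Then $\Delta_k$ and $|\Delta_k|$ have the same singular values, and
\begin{equation}\label{twosided}
\eta_k\le\|\tan\Theta(\mathcal V_k,\mathcal V_k^s)\|\le2\cos\Bigl(\frac{\pi}{2k+2}\Bigr)\,\eta_k .
\end{equation}
For every $k$ and $n>2k$, the infimum and the supremum of $\|\tan\Theta\|/\eta_k$ over all
admissible $A$, $b$ and $s$ are $1$ and $2\cos\frac{\pi}{2k+2}$. This remains true if $A$ is
required to be positive definite.
\end{thm}

{\em Proof}.
We begin with a change of variables. For $i>k$ and $j\le k$, the numbers
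$$
x_i=\frac{s-\lambda_i}{s+\lambda_i},\qquad y_j=\frac{\lambda_j-s}{\lambda_j+s},\qquad
a_i=\frac{\sqrt{2s}\,|f_i|}{|s+\lambda_i|},\qquad h_j=\frac{\sqrt{2s}\,|g_j|}{|s+\lambda_j|}
$$
are positive because $|\lambda_i|<s<|\lambda_j|$. We have
$$
(\Delta_k)_{ij}=\frac{f_ig_j}{\lambda_i-\lambda_j},\qquad
x_i+y_j=\frac{2s(\lambda_j-\lambda_i)}{(s+\lambda_i)(s+\lambda_j)} .
$$
So changing the signs of some rows and columns turns $\Delta_k$ into
$$
X=\Bigl(\frac{a_ih_j}{x_i+y_j}\Bigr)=|\Delta_k|,
$$
which proves the first assertion. For $z=s\ee^{\ii\varphi}$ with $0<\varphi<\pi$,
$t=\tan(\varphi/2)$ and real $\lambda$, we have
$(s-\lambda)^2+t^2(s+\lambda)^2=(1+t^2)|\lambda-z|^2$ and ${\rm Im}\,z=2st/(1+t^2)$. It follows that
\begin{equation}\label{FG}
\eta_k^2=\max_{t>0}F(t)G(t),\qquad F(t)=\sum_i\frac{ta_i^2}{x_i^2+t^2},\qquad
G(t)=\sum_j\frac{th_j^2}{y_j^2+t^2}.
\end{equation}

The lower bound follows from a standard commutator argument; cf.\ \cite{ntv}. The matrices
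$U_1={\rm diag}\bigl(\frac{x_i-\ii t}{x_i+\ii t}\bigr)$ and
$U_2={\rm diag}\bigl(\frac{y_j+\ii t}{y_j-\ii t}\bigr)$ are unitary, and
$$
(U_1X-XU_2)_{ij}=-2\ii t\,\frac{a_i}{x_i+\ii t}\,\frac{h_j}{y_j-\ii t}.
$$
This rank one matrix has norm $2\sqrt{F(t)G(t)}$, and its norm is at most $2\|X\|$.

We turn to the upper bound. Since $X$ is positive, there is a unit vector $w\ge0$ with
$\|Xw\|=\|X\|$. Put $h=(h_j)$, $Y={\rm diag}(y_j)$ and $R=R(t)=(Y^2+t^2I)^{-1}$. For
$x,y,y'>0$, partial fractions give
$$
\frac1{(x+y)(x+y')}=\frac2\pi\int_0^\infty
\frac{t^2(y+y')\,dt}{(x^2+t^2)(y^2+t^2)(y'^2+t^2)} .
$$
Using this in $\|Xw\|^2=\sum_{i,j,l}a_i^2h_jw_jh_lw_l/((x_i+y_j)(x_i+y_l))$, we get
$$
\|X\|^2=\frac4\pi\int_0^\infty tF(t)\,(w^TYRh)\,(h^TRw)\,dt .
$$
The last two factors are nonnegative. Moreover, $G(t)=t\,h^TRh$, so \eqref{FG} yields
$tF(t)\le\eta_k^2/(h^TRh)$. Hence
\begin{equation}\label{key}
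\|X\|^2\le\frac4\pi\,\eta_k^2\;w^TY\Bigl(\int_0^\infty\frac{Rhh^TR}{h^TRh}\,dt\Bigr)w .
\end{equation}
This integral can be evaluated. Let the columns of $Z\in\mathbb R^{k\times(k-1)}$ be an
orthonormal basis of $h^\perp$, and let $H=Z^TY^2Z$; for $k=1$ the terms containing $Z$ are
zero. Then
$$
R-\frac{Rhh^TR}{h^TRh}=Z(H+t^2I)^{-1}Z^T .
$$
Indeed, both sides annihilate $h$ and map $R^{-1}Z$ to $Z$, and the matrix $(h,R^{-1}Z)$ is
nonsingular because $h^TRh>0$. The integral in \eqref{key} is therefore
$\frac\pi2(Y^{-1}-ZH^{-1/2}Z^T)$, and
$$
\|X\|^2\le2\eta_k^2\,(1-w^TWw),\qquad W=YZH^{-1/2}Z^T .
$$
Now $W^TW=ZZ^T$, so $\|W\|\le1$. The nonzero eigenvalues of $W$ are those of
$(Z^TYZ)H^{-1/2}$, a product of two positive definite matrices, so they are positive.
Lemma~\ref{range} gives
$$
\|X\|^2\le2\Bigl(1+\cos\frac{\pi}{k+1}\Bigr)\eta_k^2=4\cos^2\Bigl(\frac{\pi}{2k+2}\Bigr)\eta_k^2,
$$
and \eqref{twosided} is proved.

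It remains to prove optimality. Any distinct $x_i\in(0,1)$ and distinct $y_j\in(0,1)$ come,
up to their order, from a positive definite $A$ with $s=1$. Any positive weights $a_i,h_j$ are
then obtained by a suitable choice of $b$. Both $\|X\|$ and $\eta_k$ are continuous in the weights,
so we may also allow zero weights. If only one $a_i$ and one $h_j$ are nonzero, then $t^2=x_iy_j$ in
\eqref{FG} gives $\eta_k=\|X\|$. Thus the infimum is one.

For the supremum, keep $k+1$ rows, number them from $1$ to $k+1$, and give the others zero weight.
For $0<\epsilon<1$ take
$$
x_i=a_i^2=\epsilon^{2i-1}\quad(1\le i\le k+1),\qquad y_j=h_j^2=\epsilon^{2j}\quad(1\le j\le k).
$$
As $\epsilon\to0$, $\epsilon^{-1/2}X$ tends to the $(k+1)\times k$ lower bidiagonal matrix of
ones, whose norm is $2\cos\frac{\pi}{2k+2}$. Let $\psi(u)=u/(1+u^2)\le\min\{u,1/u\}$. Then
$F(t)$ and $G(t)$ are sums of terms $\psi(t/\epsilon^l)$ over odd and even $l$, respectively.
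Write $t=u\epsilon^m$ with $m$ an integer and $\epsilon^{1/2}\le u\le\epsilon^{-1/2}$. The sum
with the parity of $m$ and the other sum are at most
$$
\psi(u)+\Bigl(u+\frac1u\Bigr)\frac{\epsilon^2}{1-\epsilon^2}\qquad\mbox{and}\qquad
\Bigl(u+\frac1u\Bigr)\frac{\epsilon}{1-\epsilon^2},
$$
respectively. Since $\psi(u)(u+1/u)=1$ and $(u+1/u)^2\le4/\epsilon$, we get
$\eta_k^2\le\epsilon+\OO(\epsilon^2)$. Together with \eqref{twosided}, this shows that
$\|X\|/\eta_k\to2\cos\frac{\pi}{2k+2}$. \qed

\medskip
{\bf Remark 3.1}\ \ By \eqref{sin}, the theorem gives
$$
\frac{\eta_k}{\sqrt{1+\eta_k^2}}\le\|\sin\Theta(\mathcal V_k,\mathcal V_k^s)\|
\le\frac{2\eta_k}{\sqrt{1+4\eta_k^2}} .
$$
Because it estimates the tangent, it determines both the sine and the cosine of the largest
angle within a factor two. It therefore remains informative when the distance is close to one.

\medskip
{\bf Remark 3.2}\ \ The proof uses only that the $d_j$ are nonzero, so it applies to any
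starting vector with nonzero eigenvector components. For MINRES, take $d_j=v_j^Tb$. For LSQR
with a matrix of full column rank and simple singular values, take $\lambda_j=\sigma_j^2$ and
$d_j=\sigma_ju_j^Tb$, where $u_j$ is the $j$th left singular vector. This is the setting of
\cite{jia1,jia2}.

\section{Severely ill-posed problems}\label{sec4}

The proof of \eqref{hjbound} uses exponential decay through the ratios of the singular
values. We state this hypothesis as
\begin{equation}\label{severe}
\sigma_{j+1}\le q\,\sigma_j,\qquad j=1,\ldots,n-1,\qquad 0<q<1,
\end{equation}
and define
$$
C_q=\prod_{l=1}^\infty\Bigl(\frac{1+q^l}{1-q^l}\Bigr)^2,\qquad K_q=\frac{C_q}{(1-q)^2}.
$$
Both constants are finite for all $q<1$ and equal $1+\OO(q)$ as $q\to0$.

\begin{thm}\label{thmsevere}
Assume \eqref{severe}, with arbitrary signs of the eigenvalues. For $1\le k<n$ and
$1\le m\le\min\{k,n-k\}$, put
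$$
\nu_k=\Biggl(\sum_{i>k}d_i^2\Biggr)^{1/2}
\Biggl(\sum_{j\le k}\frac1{d_j^2}\prod_{l=j+1}^k\frac{\sigma_l^2}{\sigma_j^2}\Biggr)^{1/2},
\qquad
\tau_m=\frac{|v_{k+m}^Tb|}{|v_{k+1-m}^Tb|}\prod_{l=k+1}^{k+m}\frac{\sigma_l}{\sigma_{k+1-m}} .
$$
{\rm (i)} We have $C_q^{-1}\nu_k\le\|\Delta_k\|\le\|\Delta_k\|_F\le C_q\nu_k$.

\noindent{\rm (ii)} If $|v_j^Tb|$ is nonincreasing in $j$, then
$K_q^{-1}\tau_m\le\tan\theta_m\le K_q\tau_m$.

\noindent{\rm (iii)} Under \eqref{model}, for each $k$, $m$ and $t>0$, with probability at
least $1-8/t$,
\begin{equation}\label{allangles}
\frac{\bar\tau_m}{tK_q}\le\tan\theta_m\le tK_q\,\bar\tau_m\le tK_q\,q^{m(3m-1)/2}.
\end{equation}
\end{thm}

{\em Proof}.
For $i\ne l$, the quotient $|\lambda_i-\lambda_l|/\max\{\sigma_i,\sigma_l\}$ lies between
$1-q^{|i-l|}$ and $1+q^{|i-l|}$. For fixed $i$, each value of $|i-l|$ occurs at most twice.
Hence, for any index set $S$, $j\in S$ and $i\notin S$,
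\begin{equation}\label{Pi}
C_q^{-1}\Pi_{ij}^S\le|L_j^S(\lambda_i)|\le C_q\Pi^S_{ij},\qquad
\Pi^S_{ij}=\prod_{l\in S,\,l\ne j}\frac{\max\{\sigma_i,\sigma_l\}}{\max\{\sigma_j,\sigma_l\}} .
\end{equation}
For $S=\{1,\ldots,k\}$ we have $\Pi^S_{ij}=\prod_{l=j+1}^k\sigma_l/\sigma_j$, which does not
depend on $i$. So $|\Delta_k|$ lies entrywise between $C_q^{-1}$ and $C_q$ times a positive
rank one matrix of norm $\nu_k$. The 2-norm is monotone on nonnegative matrices, and
$\|\Delta_k\|=\|\,|\Delta_k|\,\|$ by Theorem~\ref{main}. This proves (i).

For the other angles we change the interpolation nodes. Let $J=k+1-m$ and
$$
S_p=\{1,\ldots,k-p\}\cup\{k+1,\ldots,k+p\}.
$$
Let $B_1$ be the block of $\Delta^{S_{m-1}}$ with rows $i\ge k+m$ and columns $j\le J$. Let
$B_2$ be the block of $\Delta^{S_m}$ with rows $J\le i\le k$ and columns $k<j\le k+m$. Split
$w\in V^T\mathcal V_k^s$ into its first $k$ entries $w'$ and the rest, $w''=\Delta_kw'$.
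The conditions $w_{k+1}=\cdots=w_{k+m-1}=0$ define a subspace of dimension $k-m+1$, on
which \eqref{lagr} with $S=S_{m-1}$ gives $\|w''\|\le\|B_1\|\|w'\|$. The conditions
$w_1=\cdots=w_{k-m}=0$ define a subspace of dimension $m$, on which \eqref{lagr} with
$S=S_m$ gives $\|w'\|\le\|B_2\|\|w''\|$. By the Courant--Fischer theorem,
\begin{equation}\label{CF}
\|B_2\|^{-1}\le\tan\theta_m\le\|B_1\| .
\end{equation}

Suppose that $|v_j^Tb|$ is nonincreasing, so that $|d_{j+1}|\le q|d_j|$. Put
$P=\prod_{l=k+1}^{k+m-1}\sigma_l/\sigma_J$; then $\tau_m=P|d_{k+m}/d_J|$. For an entry of $B_1$,
$$
\Pi_{ij}^{S_{m-1}}=\prod_{l\in S_{m-1},\,l>j}\frac{\sigma_l}{\sigma_j}\le P .
$$
For an entry of $B_2$, the factors with $l\le k-m$ in \eqref{Pi} equal one, and
$$
\Pi_{ij}^{S_m}=\frac{\sigma_i^{m-1}}{\sigma_{k+1}\cdots\sigma_{j-1}\,\sigma_j^{k+m-j}}\le\frac1P .
$$
Consequently,
$$
|(B_1)_{ij}|\le C_q\tau_m\,q^{(i-k-m)+(J-j)},\qquad
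|(B_2)_{ij}|\le C_q\tau_m^{-1}q^{(i-J)+(k+m-j)} .
$$
Summing over all entries, we obtain
\begin{equation}\label{Bc}
\|B_1\|_c\le K_q\tau_m,\qquad\|B_2\|_c\le K_q/\tau_m,
\end{equation}
and (ii) follows from \eqref{CF}.

Under \eqref{model}, the $\bar b_j$ are nonincreasing, so \eqref{Bc} holds for $\bar B_1$, $\bar B_2$
and $\bar\tau_m$. Since $B_1=\bar B_1^\xi$ and $B_2=\bar B_2^\xi$, the first two
inequalities in \eqref{allangles} follow from \eqref{CF} and two applications of the first part of
Lemma~\ref{noise}. The last follows from \eqref{bbar}, \eqref{severe} and
$m+(m+1)+\cdots+(2m-1)=m(3m-1)/2$. \qed

\medskip
{\bf Remark 4.1}\ \ Summing two geometric series shows that
$$
\nu_k\le\frac1{1-q^2}\,\frac{\sigma_{k+1}}{\sigma_k}\,
\frac{\max_{i>k}|v_i^Tb|}{\min_{j\le k}|v_j^Tb|}.
$$
Thus part (i) contains \eqref{hjbound} without the factor $\sqrt{k(n-k)}$, which is the form
that \cite{jia1} obtained for LSQR. It also shows that a small coefficient $v_j^Tb$ has little
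effect when $j$ is far from $k$, because $1/|d_j|$ enters $\nu_k$ with a weight of at most
$q^{(k-j)(k-j+1)/2}$.

\medskip
{\bf Remark 4.2}\ \ The same estimates control $\gamma_k=\|A-Q_{k+1}T_kQ_k^T\|=\|(I-Q_kQ_k^T)A\|$.
Write $\Lambda={\rm diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of order $k$. Then
$$
\gamma_k^2\le\Bigl\|\Lambda-\binom{I}{\Delta_k}(\Lambda_1,\ 0)\Bigr\|^2
\le\sigma_{k+1}^2+\|\Delta_k\Lambda_1\|^2;
$$
inequalities of this kind appear in \cite[Theorem 9.1]{hmt} and \cite{jia2}. By \eqref{Pi},
$|(\bar\Delta_k\Lambda_1)_{ij}|\le C_q\sigma_iq^{k-j}$, so
$\|\bar\Delta_k\Lambda_1\|_c\le K_q\sigma_{k+1}$. Under \eqref{model} and \eqref{severe},
Lemma~\ref{noise} therefore gives, for each $k$ and with probability at least $1-4/t$,
$$
\sigma_{k+1}\le\gamma_k\le\sigma_{k+1}\sqrt{1+t^2K_q^2}.
$$
This holds at every noise level, in agreement with the experiments in \cite{hj}.

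\medskip
We next prove a converse. It allows any spectrum with simple singular values and any signs.

\begin{thm}\label{converse}
Let $\kappa>0$, and suppose that $|v_i^Tb|\ge\kappa|v_j^Tb|$ whenever $i>j$ and
$\sigma_i\ge\sigma_j/2$. If $\|\Delta_k\|\le M$ for $k=1,\ldots,n-1$, then
\begin{equation}\label{decay}
\sigma_j\le2^{1-j/N_0}\sigma_1,\quad j=1,\ldots,n,\qquad N_0=C\,(1+M^2/\kappa^2),
\end{equation}
where $C$ is an absolute constant. If instead \eqref{model} holds and
$\PP(\|\Delta_k\|\le M_0)\ge1/2$ for each $k$, then \eqref{decay} holds with $M=13M_0$ and
$\kappa=2^{-1-\beta}$.
\end{thm}

{\em Proof}.
Let $N$ be the largest number of singular values in an interval $[a,2a]$, and fix an $a$ for
which it is attained. Then $\sigma_{j+N}<\sigma_j/2$ for $j\le n-N$, so it suffices to prove $N\le N_0$.
Replacing $A$ by $-A$ if necessary, we may assume that $[a,2a]$ contains $r\ge N/2$
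eigenvalues $\mu_1>\cdots>\mu_r$. Let $P=\lfloor4M^2/\kappa^2\rfloor+1$.

Fix $p\le r-P$, and let $k$ be the index with $\lambda_k=\mu_p$. The last column of $\Delta_k$
has the entries $d_iL_k(\lambda_i)/d_k$, and $|d_i/d_k|\ge\kappa/2$ when $\lambda_i$ is one of
$\mu_{p+1},\ldots,\mu_{p+P}$. Since $P\kappa^2/4>M^2$, we have $|L_k|<1=L_k(\mu_p)$ at one of
these $P$ points. The function $\log|L_k|$ is concave on $[0,\mu_p]$, so its derivative
$\sum_{l<k}(\lambda-\lambda_l)^{-1}$ is positive at $\lambda=\mu_{p+P}$. Separating the positive
and the negative eigenvalues, we get
$$
\sum_{g<p}\frac1{\mu_g-\mu_{p+P}}\le\sum_{l<k,\ \lambda_l<0}\frac1{\sigma_l}
\le\sum_{m\ge0}\frac{N}{2^ma}\le\frac{4r}a .
$$
We sum this over $p=1,\ldots,r-P$. On the left, every pair $\mu_g,\mu_{g+u}$ with $u>P$
occurs once. For fixed $u\le r/2$ we have $\sum_{g=1}^{r-u}(\mu_g-\mu_{g+u})\le ua$, and the
Cauchy--Schwarz inequality gives
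$$
\sum_{g=1}^{r-u}\frac1{\mu_g-\mu_{g+u}}\ge\frac{(r-u)^2}{ua}\ge\frac{r^2}{4ua}.
$$
Therefore $\sum_{P<u\le r/2}1/u\le16$, which is trivially true also when $r\le P$. It follows that
$r\le2\ee^{16}(P+1)$, and hence $N\le16\ee^{16}(1+M^2/\kappa^2)$.

Under \eqref{model}, $\|\bar\Delta_k\|>13M_0$ would imply
$\PP(\|\Delta_k\|\le M_0)\le6/13$ by Lemma~\ref{noise}. So $\|\bar\Delta_k\|\le13M_0$ for all
$k$, and by \eqref{bbar} the first part applies to $\sum_j\bar b_jv_j$ with
$\kappa=2^{-1-\beta}$. \qed

\section{Moderately and mildly ill-posed problems}\label{sec5}

By Theorem~\ref{converse}, under \eqref{model} no bound for $\|\Delta_k\|$ that is uniform in $k$ and $n$ is
possible when $\sigma_j=\zeta j^{-\alpha}$. We now determine the growth. It is governed by a
logarithmic potential, as is the convergence of Ritz values in the work of Kuijlaars
\cite{kuijlaars}. For $x>0$ define
$$
\Phi_\alpha(x)=-\int_0^1\log\bigl|1-(u/x)^\alpha\bigr|\,du,\qquad
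\rho(\alpha)=\max_{x>0}\Phi_\alpha(x).
$$
The function $\Phi_\alpha$ is continuous and tends to $-\infty$ as $x\to0$. On $[1,\infty)$ it is
positive and decreases to zero. For $x\ne1$ we have
$x\Phi_\alpha'(x)=\Phi_\alpha(x)+\log|1-x^{-\alpha}|$, which tends to $-\infty$ as $x\to1$. Hence
the maximum is attained at a point $x_\alpha\in(0,1)$, and
\begin{equation}\label{positive}
\rho(\alpha)>\Phi_\alpha(1)\ge\Phi_\alpha(x)>0\qquad\mbox{for }x\ge1 .
\end{equation}

\begin{thm}\label{poly}
Let $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>1/2$, and assume \eqref{model}. For each $k$ with
$2\le k<n$, the following hold with probability at least $1-k^{-2}$, and surely if $\delta=0$.
The constants in $\OO(\cdot)$ depend only on $\alpha$ and $\beta$.

\noindent{\rm (i)} If $A$ is definite, then
$$
\log\|\Delta_k\|=k\bigl(\rho(\alpha)-\Phi_\alpha(n/k)\bigr)+\OO(\log k).
$$
{\rm (ii)} For any signs of the eigenvalues,
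$$
\log\|\Delta_k\|\ge k\bigl(\tfrac12\rho(2\alpha)-\Phi_\alpha(n/k)\bigr)-\OO(\log k).
$$
{\rm (iii)} If $n\ge k^{1+1/\alpha}$, the term $\Phi_\alpha(n/k)$ can be omitted in {\rm (i)} and
{\rm (ii)}. If in addition the signs alternate, then
$\log\|\Delta_k\|=\frac k2\rho(2\alpha)+\OO(\log k)$.
\end{thm}

{\em Proof}.
Since $\|\bar\Delta_k\|_c\le k\|\bar\Delta_k\|$, Lemma~\ref{noise} with $t=10k^2$ gives
$\log\|\Delta_k\|=\log\|\bar\Delta_k\|+\OO(\log k)$ with probability at least $1-k^{-2}$.
For $\delta=0$ the two norms are equal. So it suffices to treat $\bar\Delta_k$.

We first note that, uniformly over $x\ge1$ with $2x$ an integer,
\begin{equation}\label{riemann}
-\sum_{l\le k,\ l\ne x}\log\bigl|1-(l/x)^\alpha\bigr|=k\,\Phi_\alpha(x/k)+\OO(\log k).
\end{equation}
Indeed, $k\Phi_\alpha(x/k)$ is the integral over $[0,k]$ of $\phi(u)=-\log|1-(u/x)^\alpha|$, which is
monotone on each side of $x$. On $[0,k]$ we have
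$c\min\{1,|1-u/x|\}\le|1-(u/x)^\alpha|\le k^\alpha$, where $c>0$ depends only on $\alpha$. Hence
$\phi(u)=\OO(\log k)$ for $u\in[0,k]$ with $|u-x|\ge1/2$, and the integral of $|\phi|$ over
$[0,k]\cap[x-2,x+2]$ is $\OO(\log k)$. Comparing the sum with the integral on the two monotone
pieces proves \eqref{riemann}. The same argument shows that the sum over the $l$ of one parity is
half the integral, up to $\OO(\log k)$. It also applies to the monotone function
$\log(1+(u/x)^\alpha)$.

Put $\chi(\lambda)=\prod_{l\le k}(1-\lambda/\lambda_l)$ and $\mathcal L=\max_{j\le k}|L_j(0)|$.
For $j\le k<i$,
$$
L_j(\lambda_i)=L_j(0)\,\frac{\chi(\lambda_i)}{1-\lambda_i/\lambda_j},\qquad
L_j(0)=\prod_{l\le k,\,l\ne j}(1-\lambda_j/\lambda_l)^{-1}.
$$
Here $\chi(\lambda_i)>0$ and $c/(k+1)\le1-\lambda_i/\lambda_j\le2$. By \eqref{bbar},
$i^{-\alpha(2+\beta)}\le|\bar d_i/\bar d_j|\le(k/i)^\alpha$, and we have
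$\sum_{i>k}(k/i)^{2\alpha}\le k/(2\alpha-1)$. Bounding the 2-norm by the Frobenius norm gives
\begin{equation}\label{up}
\log\|\bar\Delta_k\|\le\log\mathcal L+\max_{k<i\le n}\log\chi(\lambda_i)+\OO(\log k).
\end{equation}
For a lower bound we use one entry in the row $i=\min\{n,\lceil k^{1+1/\alpha}\rceil\}$. For any
signs, $\chi(\lambda_i)\ge\prod_{l\le k}(1-(l/i)^\alpha)$, so
$\log\chi(\lambda_i)\ge-k\Phi_\alpha(i/k)-\OO(\log k)$ by \eqref{riemann}. Moreover,
\begin{equation}\label{far}
0<k\,\Phi_\alpha(x/k)\le-k\log(1-1/k)\le2\qquad\mbox{for }x\ge k^{1+1/\alpha}.
\end{equation}
Whether $i=n$ or not, we conclude that
\begin{equation}\label{low}
\log\|\bar\Delta_k\|\ge\log\mathcal L-k\,\Phi_\alpha(n/k)-\OO(\log k).
\end{equation}

If $A$ is definite, \eqref{riemann} gives $\log|L_j(0)|=k\Phi_\alpha(j/k)+\OO(\log k)$. Since
$\Phi_\alpha$ is smooth near $x_\alpha$, it follows that
\begin{equation}\label{Ldef}
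\log\mathcal L=k\rho(\alpha)+\OO(\log k).
\end{equation}
The maximum in \eqref{up} is then attained at $i=n$ and equals $-k\Phi_\alpha(n/k)+\OO(\log k)$.
Thus \eqref{up} and \eqref{low} prove (i).

For general signs we use the partial fraction expansion
$$
\frac1{\chi(z)}=\sum_{j\le k}\frac{L_j(0)}{1-z/\lambda_j}.
$$
Let $x$ be an element of $\{\frac32,\frac52,\ldots,k-\frac12\}$ nearest to $kx_{2\alpha}$, and let
$z=\zeta x^{-\alpha}$. Then $|1\pm z/\lambda_j|\ge|1-(j/x)^\alpha|\ge c/(2k)$, so both
$1/|\chi(z)|$ and $1/|\chi(-z)|$ are at most $2k^2\mathcal L/c$. Their product does not depend on
the signs. By \eqref{riemann} with $2\alpha$ in place of $\alpha$,
$$
-\log|\chi(z)\chi(-z)|=-\sum_{l\le k}\log\bigl|1-(l/x)^{2\alpha}\bigr|=k\rho(2\alpha)+\OO(\log k).
$$
Hence $\log\mathcal L\ge\frac k2\rho(2\alpha)-\OO(\log k)$, and \eqref{low} proves (ii).

The first claim in (iii) follows from \eqref{far}. If the signs alternate, then
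$1-\lambda_p/\lambda_l$ equals $1-(l/p)^\alpha$ when $l-p$ is even and $1+(l/p)^\alpha$ otherwise.
Summing over the two parities separately gives, for every index $p$,
$$
-\sum_{l\le k,\ l\ne p}\log|1-\lambda_p/\lambda_l|=\frac k2\,\Phi_{2\alpha}(p/k)+\OO(\log k).
$$
For $p\le k$ this yields $\log\mathcal L\le\frac k2\rho(2\alpha)+\OO(\log k)$, and for $p>k$ it yields
$\log\chi(\lambda_p)\le\OO(\log k)$. So \eqref{up} matches the lower bound in (ii). \qed

\medskip
{\bf Remark 5.1}\ \ By \eqref{positive}, the rate in (i) is at least
$\rho(\alpha)-\Phi_\alpha(1)>0$ for all $n>k$. For definite $A$, the distance \eqref{sin} therefore
approaches one exponentially fast in $k$, however large $\alpha$ is. In this respect nothing
changes at the borderline $\alpha=1$ between mildly and moderately ill-posed problems. In
particular, the restriction to small $k$ in \cite[Remark 5.2]{hj}, where \eqref{hjbound} is
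extended to moderately ill-posed problems, cannot be removed.

\medskip
{\bf Remark 5.2}\ \ For LSQR the nodes are $\sigma_j^2$, and by \eqref{Ldef} the quantity
$\max_j|L_j(0)|$ in the bounds of \cite{jia1,jia2} equals $\exp(k\rho(2\alpha)+\OO(\log k))$. The
estimate $1+\OO(k)$ used there for moderately ill-posed problems can thus hold only in a range of
$k$ that depends on $\alpha$.

\section{Examples}\label{sec6}

We illustrate the results with two spectra for which the relevant quantities have closed forms.

\subsection{Geometric decay}

Let $\lambda_j=\pm q^j$ with arbitrary signs, and assume \eqref{model} with a fixed $\delta>0$. Then
$$
\bar\tau_m=q^{m(3m-1)/2}\;\bar b_{k+m}/\bar b_{k+1-m}.
$$
If $\sigma_{k+1-m}^{1+\beta}\le\delta$, the last quotient lies between $1/\sqrt2$ and $1$. So once the
noise dominates, Theorem~\ref{thmsevere} shows that the leading tangents have the sizes
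$q,q^5,q^{12},q^{22},\ldots$. For every $k$ and $n$ we have $\|\Delta_k\|\le tK_qq$ with probability at
least $1-8/t$. In contrast, $\max_{i>k}|v_i^Tb|\to\infty$ in probability as $n-k\to\infty$, and
$\min_{j\le k}|v_j^Tb|\to0$ in probability as $k\to\infty$. The right-hand side of \eqref{hjbound}
therefore overestimates $\|\Delta_k\|$ by an unbounded factor, even after $\sqrt{k(n-k)}$ is removed.

\subsection{Quadratic decay}

Let $\lambda_j=-(\pi j)^{-2}$. These are the eigenvalues of the Green's operator of the second
derivative on $[0,1]$ with Dirichlet conditions. Here
$$
|L_j(0)|=\prod_{l\le k,\,l\ne j}\frac{j^2}{|j^2-l^2|}=\frac{2j^{2k}}{(k-j)!\,(k+j)!}.
$$
The equation $\Phi_2'(x)=0$ reduces to $y=\coth y$ for $y=1/x$, so $y\approx1.1997$ and
$\rho(2)=-\log(y^2-1)\approx0.823$. Under \eqref{model} and for $n\ge k^{3/2}$, Theorem~\ref{poly} shows that
$\|\Delta_k\|$ grows like $\ee^{k\rho(2)}$ up to a power of $k$, where $\ee^{\rho(2)}\approx2.28$. The
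growth is visible early: $\mathcal L$ is about $2.0\times10^2$ for $k=10$ and about
$4.0\times10^5$ for $k=20$.

\section{Conclusions}\label{sec7}

For symmetric matrices with simple singular values and right-hand sides with nonzero eigenvector
components, we have determined $\|\Delta_k\|$ within the factor $2\cos\frac{\pi}{2k+2}$, which is optimal
for $\eta_k$ when $n>2k$. This supplies the sharp estimate asked for in \cite{hj}. Under the Picard
model with white noise, the ratio condition \eqref{severe} gives two-sided estimates for all the
canonical angles, uniformly in $k$, $n$ and the noise level. Under the same model, a uniform bound
for $\|\Delta_k\|$ forces exponential decay, and for definite matrices with
$\sigma_j=\zeta j^{-\alpha}$, $\alpha>1/2$, we have found the exact exponential growth rate.

Some questions remain. The necessary condition \eqref{decay} is weaker than the sufficient
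condition \eqref{severe}, and we have not described all spectra with bounded $\|\Delta_k\|$ by a
decay condition alone. For polynomial decay we have estimated only the largest angle. Finally, a
largest angle close to $\pi/2$ means that some direction of $\mathcal V_k$ is nearly missed, and that
direction may contribute little to the true solution. Our lower bounds therefore do not imply that
MR-II regularizes poorly. They show that, under the hypotheses of Theorem~\ref{poly}(i) and for large
$k$, an analysis of its accuracy cannot rest on the closeness of $\mathcal V_k^s$ to $\mathcal V_k$.

\end{document}
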